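# A Short Proof of the Existence of a Universal Well-Calibrated Region Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider on-line classification of independent and identically distributed examples by algorithms that output a set of labels for each significance level $\delta$. Vovk (2004) proved that a single algorithm can, for every distribution and every $\delta$, keep the long-run frequency of errors within $\delta$, minimize the frequency of uncertain predictions, and, subject to this, maximize the frequency of empty predictions. We give a short, self-contained proof of this theorem. It replaces the two optimality requirements by one linear criterion, and handles that criterion by comparing three numbers. Like Vovk's algorithm, ours is a Transductive Confidence Machine that (a) errs independently at different trials, each time with probability $\delta$; (b) is asymptotically optimal in both senses; (c) spends time $O(\log n)$ on trial $n$.

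**Keywords:** Transductive Confidence Machine, conformal prediction, on-line prediction, universal consistency

## 1. Introduction

A region predictor answers each new object with a set of labels. It makes an error if the set misses the true label. The prediction is uncertain if the set has several elements, and empty if it has none. The Transductive Confidence Machine (TCM), now usually called the conformal predictor, controls the frequency of errors under every distribution (Vovk, 2002a). Vovk (2004) showed that one TCM is also asymptotically optimal under every distribution, with respect to both uncertain and empty predictions.

The only proof of this theorem that we know of is the original one, also presented by Vovk et al. (2005, Chapter 3). It expresses the best attainable frequencies through two "success curves", shows that no well-calibrated predictor improves on them, and then shows that a nearest neighbours TCM attains them. This takes eight lemmas and a lower bound imported from Vovk (2002b), and several steps are only sketched. Much of the work concerns objects whose predictability is at or near the optimal threshold.

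Our proof never identifies the optimal threshold or the optimal frequencies. It rests on three observations.

- It is enough to minimize the number of uncertain predictions minus $c$ times the number of empty ones, for all small $c\ge0$.
- Thresholding the *estimated* predictability, at whatever level, exactly minimizes a Lagrangian for the *estimated* distribution. This compares the predictor directly with any competitor. The threshold need not converge, and ties need no analysis.
- If the estimate is computed from a vanishing random fraction of the examples, the predictor is still a TCM, but the label postulated for the new object rarely affects the estimate.

No result of the papers just cited is assumed. Since our TCM is based on histograms, we prove nothing about the nearest neighbours TCM itself.

Many ingredients are borrowed. The signed predictability score and the use of the martingale law of large numbers come from Vovk (2002b, 2004), and Proposition 2, with the idea of its proof, from Vovk (2002a). The idealized rules of §5.3 are studied by Vovk et al. (2016). The pointwise comparison of costs is the Neyman–Pearson argument, as applied to abstention by Chow (1970); Wang et al. (2025) use a related Lagrangian to design scores that favour singletons. Bounding the excess risk of a plug-in rule by the error of the estimate is standard (Devroye et al., 1996; Herbei and Wegkamp, 2006). Our subsample imitates the training set of the inductive confidence machine (Papadopoulos et al., 2002), and Vovk (2017) uses histograms and martingale convergence to obtain universally consistent conformal predictive distributions. The closest consistency results for plug-in set predictors are those of Denis and Hebiri (2015), Sadinle et al. (2019), and Angelopoulos et al. (2024, Chapter 5). They concern the batch setting and other criteria, and make continuity assumptions. Denis and Hebiri also pass, as we do, through a rule that combines an estimated score with its true distribution.

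## 2. Main Result

Let $\mathbf X$ be a measurable space of *objects* and $\mathbf Y$ a non-empty finite set of *labels*. The *examples* $(x_n,y_n)$, $n=1,2,\dots$, are drawn independently from a distribution $P$ on $\mathbf X\times\mathbf Y$. The *random numbers* $\tau_n$ are uniform on $[0,1]$ and independent of each other and of the examples.

At trial $n$ a *region predictor* $\Gamma$ outputs the sets

$$\Gamma_n^\delta=\Gamma^\delta(x_1,\tau_1,y_1,\dots,x_{n-1},\tau_{n-1},y_{n-1},x_n,\tau_n)\subseteq\mathbf Y,\qquad\delta\in(0,1).$$

They must be jointly measurable in $\delta$ and the other arguments, and must not grow as the *significance level* $\delta$ increases. For given $P$ and $\delta$, let $\mathrm{Err}_n(\Gamma)$, $\mathrm{Unc}_n(\Gamma)$, and $\mathrm{Emp}_n(\Gamma)$ count the trials $i\le n$ with $y_i\notin\Gamma_i^\delta$, with $|\Gamma_i^\delta|>1$, and with $\Gamma_i^\delta=\emptyset$, respectively.

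The following definitions are those of Vovk (2004). The predictor $\Gamma$ is *well-calibrated* for $P$ and $\delta$ if $\limsup_n\mathrm{Err}_n(\Gamma)/n\le\delta$ almost surely. It is *optimal* for $P$ and $\delta$ if

$$\limsup_{n\to\infty}\frac{\mathrm{Unc}_n(\Gamma)}n\le\liminf_{n\to\infty}\frac{\mathrm{Unc}_n(\Gamma^\dagger)}n\quad\text{a.s.}\tag{1}$$

whenever $\Gamma^\dagger$ is well-calibrated for $P$ and $\delta$. It is *universal well-calibrated* if, for all $P$ and $\delta$, it is well-calibrated, is optimal, and satisfies

$$\liminf_{n\to\infty}\frac{\mathrm{Emp}_n(\Gamma)}n\ge\limsup_{n\to\infty}\frac{\mathrm{Emp}_n(\Gamma^\dagger)}n\quad\text{a.s.}\tag{2}$$

whenever $\Gamma^\dagger$ is well-calibrated and optimal for $P$ and $\delta$. The two predictors see the same examples, and their two sequences of random numbers may depend on each other.

A measurable space is called *Borel* when it can be identified with a measurable subset of $[0,1]$.

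**Theorem 1 (Vovk, 2004)** *For every Borel object space $\mathbf X$ there is a universal well-calibrated region predictor.*

We define the predictor in §3, where Propositions 2 and 3 state properties (a) and (c) of the abstract. In §4 we reduce the theorem to one inequality. The propositions are proved in §5.

## 3. Construction of the Region Predictor

We first recall the definition of a TCM and then choose a particular one.

### 3.1 Preliminaries

Assume from now on that $\mathbf X\subseteq[0,1]$. For $K\ge1$, cut $[0,1]$ into $2^{\lfloor\log_2K\rfloor}$ equal intervals of the form $[a,b)$, adding the point $1$ to the last one. Let $\Pi_K$ be the induced partition of $\mathbf X$. It has at most $K$ *cells*, $\Pi_{K+1}$ refines $\Pi_K$, and these partitions together generate the $\sigma$-algebra of $\mathbf X$.

Each $\tau\in[0,1]$ supplies two numbers $\sigma,\theta\in[0,1]$: the odd-numbered binary digits of $\tau$ form $\sigma$, and the even-numbered ones form $1-\theta$. For uniform $\tau$ they are independent and uniform. We write $\sigma_n,\theta_n$ for the numbers supplied by $\tau_n$ and call $w_n:=(x_n,\sigma_n,y_n)$ an *extended example*.

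An *estimate* is a family $q(\cdot\mid x)$, $x\in\mathbf X$, of distributions on $\mathbf Y$ that is constant on each cell of some $\Pi_K$. Put

$$f_q(x):=\max_yq(y\mid x)\ge1/|\mathbf Y|,$$

and let $\hat y_q(x)$ be the first label, in a fixed order, that attains the maximum. The *score* associated with $q$ is

$$\alpha_q(x,y):=\begin{cases}-f_q(x)&\text{if }y=\hat y_q(x),\\ f_q(x)&\text{otherwise.}\end{cases}\tag{3}$$

It takes finitely many values.

### 3.2 Transductive Confidence Machines

An *individual strangeness measure* measurably assigns real numbers $\alpha_1,\dots,\alpha_n$ to each finite sequence $w_1,\dots,w_n$ of extended examples, so that $\alpha_i$ is a function of $w_i$ and the multiset of all $n$ terms. At trial $n$ the corresponding *TCM* computes these numbers for the sequence $w_1,\dots,w_{n-1},(x_n,\sigma_n,y)$, once for each $y\in\mathbf Y$, and sets

$$p_n(y):=\frac{\#\{i\le n:\alpha_i>\alpha_n\}+\theta_n\,\#\{i\le n:\alpha_i=\alpha_n\}}n,\qquad\Gamma_n^\delta:=\{y:p_n(y)>\delta\}.\tag{4}$$

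This is a region predictor.

**Proposition 2 (Vovk, 2002a)** *For all $P$ and $\delta$, the errors of a TCM at different trials are independent events of probability $\delta$. In particular, the TCM is well-calibrated.*

### 3.3 Histogram TCM

Let $K_n:=\lfloor\log_2n\rfloor+1$. In a sequence $w_1,\dots,w_n$, call $w_i$ *marked* if $\sigma_i\le1/K_n$. Let $q(\cdot\mid x)$ be the empirical distribution of the labels of the marked examples whose objects lie in the same cell of $\Pi_{K_n}$ as $x$. If there are none, let it be uniform. The estimate $q$ does not depend on the order of the sequence, so

$$\alpha_i:=\alpha_q(x_i,y_i),\qquad i=1,\dots,n,$$

is an individual strangeness measure. We call the resulting predictor the *Histogram TCM*.

**Proposition 3** *The Histogram TCM can be implemented so that trial $n$, including the computation of all $p_n(y)$, takes time $O(\log n)$ in the worst case.*

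As in Vovk (2004), $\mathbf Y$ is fixed, and operations on real numbers, including the splitting of $\tau_n$, have unit cost. The numbers $p_n(y)$ give the predictions at all significance levels at once.

## 4. A Single Criterion for Region Prediction

Requirements (1) and (2) are both consequences of the following statement.

**Proposition 4** *Let $\Gamma$ be the Histogram TCM and let $0\le c\le1/|\mathbf Y|$. For all $P$ and $\delta$, and every region predictor $\Gamma^\dagger$ that is well-calibrated for $P$ and $\delta$,*

$$\limsup_{n\to\infty}\frac{\mathrm{Unc}_n(\Gamma)-c\,\mathrm{Emp}_n(\Gamma)}n\le\liminf_{n\to\infty}\frac{\mathrm{Unc}_n(\Gamma^\dagger)-c\,\mathrm{Emp}_n(\Gamma^\dagger)}n\quad\textit{a.s.}\tag{5}$$

**Proof of Theorem 1** The Histogram TCM $\Gamma$ is well-calibrated by Proposition 2, and (5) with $c=0$ is (1). Suppose $\Gamma^\dagger$ is well-calibrated and optimal. Then (1) also holds with the two predictors interchanged, so $\mathrm{Unc}_n(\Gamma)/n$ and $\mathrm{Unc}_n(\Gamma^\dagger)/n$ almost surely converge to a common limit. Cancelling this limit in (5) with $c=1/|\mathbf Y|$ gives (2). ■

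## 5. Proofs

Besides the Borel–Cantelli lemma, we use three textbook results (see Shiryaev, 1996, and Devroye et al., 1996).

- *Hoeffding's inequality.* If $N$ is binomial with $m\ge1$ trials and $s>0$, then $\mathbb P\{|N-\mathbb EN|>s\}\le2e^{-2s^2/m}$.
- *Lévy's theorem.* If $\xi$ is integrable and measurable with respect to the $\sigma$-algebra generated by $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, then $\mathbb E(\xi\mid\mathcal F_K)\to\xi$ in $L^1$.
- *The martingale strong law.* If $(\xi_n)$ is uniformly bounded and adapted to a filtration $(\mathcal F_n)$, then $\frac1n\sum_{i\le n}(\xi_i-\mathbb E(\xi_i\mid\mathcal F_{i-1}))\to0$ almost surely.

### 5.1 Proof of Proposition 2

We start from a standard fact.

**Lemma 5** *Let $\xi$ take finitely many values, and put $T(s,\theta):=\mathbb P\{\xi>s\}+\theta\,\mathbb P\{\xi=s\}$. If $\theta$ is uniform on $[0,1]$ and independent of $\xi$, then $T(\xi,\theta)$ is uniform on $[0,1]$.*

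**Proof** Given $\xi=s$, the variable is uniform on the interval from $\mathbb P\{\xi>s\}$ to $\mathbb P\{\xi\ge s\}$. These intervals tile $[0,1]$, and each is selected with probability equal to its length. ■

Write $p_n:=p_n(y_n)$, so that an error at trial $n$ is the event $p_n\le\delta$. Let $E$ be an event determined by $p_{n+1},p_{n+2},\dots$. For $j\le n$, interchange $w_j$ and $w_n$, leaving all the $\theta_i$ in place. This preserves the joint distribution and does not change $p_{n+1},p_{n+2},\dots$. It turns $p_n$ into the number $p_n^j$ given by (4) with $\alpha_j$ in place of $\alpha_n$. Therefore

$$\mathbb P(\{p_n\le\delta\}\cap E)=\mathbb E\Bigl(\mathbb I_E\cdot\frac1n\sum_{j=1}^n\mathbb I_{\{p_n^j\le\delta\}}\Bigr)=\delta\,\mathbb P(E).$$

For the last equality, integrate first over $\theta_n$, on which $E$ does not depend, and apply Lemma 5 to a uniformly chosen term of $\alpha_1,\dots,\alpha_n$.

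Thus each error event has probability $\delta$ and is independent of the family of all later ones. The error events are therefore independent, and the strong law gives $\mathrm{Err}_n/n\to\delta$ almost surely. ■

### 5.2 Proof of Proposition 3

A *$K$-box* is a set $C\times J\times\{y\}$, where $C\in\Pi_K$, $J$ is $[0,1/K]$ or $(1/K,1]$, and $y\in\mathbf Y$. There are at most $2K|\mathbf Y|$ of them, and they partition the space of extended examples.

Store the past extended examples in a list, and keep a table of how many fall in each $K_n$-box. For each $y$, temporarily add $(x_n,\sigma_n,y)$ to the table. The table determines $q$, and all examples in a box have the same score. Hence $p_n(y)$ can be found in time $O(K_n)=O(\log n)$. Entering an example in a table also takes time $O(K_n)$.

It remains to have the table of $(K+1)$-boxes ready when $K_n$ increases. We have $K_n=K$ at the trials $n=2^{K-1}+j-1$, $j=1,\dots,2^{K-1}$. At the end of the $j$th of them, enter $w_{2j-2}$ (if $j>1$) and $w_{2j-1}$ in the new table. This is possible since $2j-1\le n$. By trial $2^K$ the new table holds all past examples. ■

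### 5.3 Proof of Proposition 4

Fix $P$ and $c$. Write $P_{\mathbf X}$ for the distribution of the object and $P(y\mid x)$ for the conditional probability of the label. The *inaccuracy* of an estimate $q$ is

$$\eta(q):=\int\sum_y\bigl|q(y\mid x)-P(y\mid x)\bigr|\,P_{\mathbf X}(dx).$$

Define the *loss* of a set $S\subseteq\mathbf Y$ by

$$\ell(S):=\mathbb I_{\{|S|>1\}}-c\,\mathbb I_{\{S=\emptyset\}}.$$

It lies in $[-1,1]$ and does not decrease when $S$ is enlarged. The fractions in (5) are average losses.

A *rule* is a measurable map $R$ from $\mathbf X\times[0,1]$ to the subsets of $\mathbf Y$. With $(x,y)\sim P$ and an independent uniform $\tau$, put

$$e(R):=\mathbb P\{y\notin R(x,\tau)\},\qquad L(R):=\mathbb E\,\ell(R(x,\tau)).$$

Replacing the frequencies in (4) by probabilities gives the *idealized rule*

$$G_q^\delta(x,\tau):=\bigl\{y:P\{\alpha_q>\alpha_q(x,y)\}+\theta\,P\{\alpha_q=\alpha_q(x,y)\}>\delta\bigr\}.\tag{6}$$

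By Lemma 5, $e(G_q^\delta)=\delta$. The next lemma is the core of the proof.

**Lemma 6** *Let $q$ be an estimate with $\eta:=\eta(q)<\delta<1$. There is $\lambda\in[0,1/(\delta-\eta)]$ such that every rule $R$ satisfies*

$$L(G_q^\delta)\le L(R)+\lambda\bigl(e(R)-\delta+2\eta\bigr).$$

**Proof** We omit the indices of $G_q^\delta$, $\alpha_q$, $f_q$, and $\hat y_q$. Let $t$ be the largest value of $\alpha$ for which $P\{\alpha\ge t\}>\delta$; the smallest value has this property, so $t$ exists. By (3), $|t|\ge1/|\mathbf Y|\ge c$. By (6), $G(x,\tau)$ contains every $y$ with $\alpha(x,y)<t$ and no $y$ with $\alpha(x,y)>t$. Labels with equal scores are included or excluded together.

For $\lambda\ge0$, define the *cost* of a set $S$ at $x$ to be $\ell(S)+\lambda\,q(\mathbf Y\setminus S\mid x)$. Then:

- the empty set costs $\lambda-c$;
- the cheapest singleton is $\{\hat y(x)\}$, and it costs $\lambda(1-f(x))$;
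- if $|\mathbf Y|>1$, the cheapest larger set is $\mathbf Y$, and it costs $1$.

We choose $\lambda$ so that $G(x,\tau)$ is always a set of least cost.

*Case $t<0$.* Take $\lambda:=c/|t|\le1$. The set $G(x,\tau)$ is either $\emptyset$, in which case $f(x)\le|t|$, or $\{\hat y(x)\}$, in which case $f(x)\ge|t|$. Since $\lambda-c=\lambda(1-|t|)$, it is the cheaper of these two. Larger sets are no better, because $\lambda(1-f(x))\le1$.

*Case $t>0$.* A positive score exists, so $|\mathbf Y|>1$. The set $G(x,\tau)$ is either $\mathbf Y$, in which case $f(x)\le t$, or $\{\hat y(x)\}$, in which case $f(x)\ge t$. Either way $q(\mathbf Y\setminus G(x,\tau)\mid x)\le1-t$, and so $\delta=e(G)\le1-t+\eta$. We may therefore take $\lambda:=1/(1-t)\in[1,1/(\delta-\eta)]$. Since $1=\lambda(1-t)$, the set $G(x,\tau)$ is the cheaper of $\mathbf Y$ and $\{\hat y(x)\}$. The empty set is no better, because $\lambda f(x)\ge1/|\mathbf Y|\ge c$.

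In both cases the expected cost of $G$ is at most that of any rule $R$. The expected cost of a rule $R$ differs from $L(R)+\lambda e(R)$ by at most $\lambda\eta$. Hence

$$L(G)+\lambda\delta-\lambda\eta\le L(R)+\lambda e(R)+\lambda\eta.\qquad■$$

Next we check that histograms are consistent. Let $q_n$ be the estimate of §3.3 computed from $w_1,\dots,w_{n-1}$ alone, but with the parameter $K_n$, and put $\eta_n:=\eta(q_n)$. Let $\tilde P$ be the distribution of an extended example, let $N_n(B):=\#\{i<n:w_i\in B\}$, and put

$$D_n:=\frac1n+\sum_B\Bigl|\frac{N_n(B)}n-\tilde P(B)\Bigr|,$$

the sum being over all $K_n$-boxes.

**Lemma 7** *Almost surely, $D_n\to0$ and $\eta_n\to0$.*

**Proof** Write $K=K_n$. By Hoeffding's inequality, the probability that $|N_n(B)-(n-1)\tilde P(B)|>n^{2/3}$ for some $K$-box $B$ is at most $4K|\mathbf Y|e^{-2n^{1/3}}$. This is summable in $n$. So, almost surely, $D_n\le2K|\mathbf Y|n^{-1/3}+2/n$ for all large $n$, and even $K_nD_n\to0$.

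For $C\in\Pi_K$ put

$$\mu(C,y):=\frac Kn\,N_n\bigl(C\times[0,1/K]\times\{y\}\bigr),\qquad\mu(C):=\sum_y\mu(C,y).$$

Then $\sum_{C,y}|\mu(C,y)-P(C\times\{y\})|\le KD_n$. Also $\mu(C,y)=q_n(y\mid C)\,\mu(C)$, where $q_n(y\mid C)$ is the value of $q_n(y\mid\cdot)$ on $C$. By the triangle inequality,

$$\sum_{C,y}\bigl|q_n(y\mid C)P_{\mathbf X}(C)-P(C\times\{y\})\bigr|\le\sum_C|P_{\mathbf X}(C)-\mu(C)|+KD_n\le2KD_n.$$

The left-hand side equals $\int\sum_y|q_n(y\mid x)-\bar q_K(y\mid x)|\,P_{\mathbf X}(dx)$, where $\bar q_K(y\mid\cdot)$ is the conditional expectation of $P(y\mid\cdot)$ given $\Pi_K$. Hence $\eta_n\le2K_nD_n+\eta(\bar q_{K_n})$. The last term tends to $0$ by Lévy's theorem. ■

We can now prove Proposition 4. Fix $\delta$ and a well-calibrated $\Gamma^\dagger$. Let

$$R_n(x,\tau):=\Gamma^\delta(x_1,\tau_1,y_1,\dots,x_{n-1},\tau_{n-1},y_{n-1},x,\tau)$$

be the rule that $\Gamma$ uses at trial $n$, and define $R_n^\dagger$ likewise for $\Gamma^\dagger$. Given the past, the expected loss of $\Gamma$ at trial $n$ is $L(R_n)$ and its probability of error is $e(R_n)$. The same holds for $\Gamma^\dagger$ and $R_n^\dagger$. Apply the martingale strong law to each predictor, with the filtration generated by the examples and that predictor's random numbers. It shows that, almost surely,

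$$\limsup_{m\to\infty}\frac1m\sum_{i=1}^me(R_i^\dagger)\le\delta,\tag{7}$$

and that (5) is equivalent to

$$\limsup_{m\to\infty}\frac1m\sum_{i=1}^mL(R_i)\le L^\dagger:=\liminf_{m\to\infty}\frac1m\sum_{i=1}^mL(R_i^\dagger)\quad\text{a.s.}\tag{8}$$

Fix an outcome for which (7) and the conclusions of Lemma 7 hold. The rest of the argument is deterministic. Let $n$ be so large that $D_n+\eta_n\le\delta/2$, and put $G_n:=G_{q_n}^{\delta-D_n}$. We claim that

$$R_n(x,\tau)\subseteq G_n(x,\tau)\quad\text{whenever }\sigma>1/K_n.\tag{9}$$

Indeed, the new extended example $(x,\sigma,y)$ is then unmarked, so the TCM uses the estimate $q_n$ whatever $y$ is. Consider the function of an extended example that equals $1$, $\theta$, or $0$ according as its score under $q_n$ is greater than, equal to, or less than $\alpha_{q_n}(x,y)$. It is constant on each $K_n$-box and takes values in $[0,1]$. Its average over $w_1,\dots,w_{n-1},(x,\sigma,y)$, which is $p_n(y)$, therefore exceeds its $\tilde P$-expectation by at most $D_n$. That expectation is the expression compared with the significance level in (6). This proves (9).

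Since $\sigma\le1/K_n$ has probability $1/K_n$, (9) gives $L(R_n)\le L(G_n)+2/K_n$. By Lemma 6 at level $\delta-D_n$, there is $\lambda_n\in[0,2/\delta]$ such that, for every rule $R$,

$$L(R_n)\le L(R)+\lambda_n\bigl(e(R)-\delta\bigr)+\varepsilon_n,\qquad\varepsilon_n:=\frac2\delta(D_n+2\eta_n)+\frac2{K_n}.\tag{10}$$

Keeping $n$ fixed, average (10) over $R=R_1^\dagger,\dots,R_m^\dagger$ and take the lower limit as $m\to\infty$. In view of (7),

$$L(R_n)\le L^\dagger+\varepsilon_n.$$

This holds for all large $n$, and $\varepsilon_n\to0$. Inequality (8) follows. ■

## 6. Conclusion

We have obtained a universal well-calibrated TCM from a pointwise comparison of three costs and the consistency of histograms. A single inequality, (10), replaces the separate lower and upper bounds of the original proof, for uncertain and empty predictions alike. Its multiplier may vary arbitrarily from trial to trial, since only the bounds $0\le\lambda_n\le2/\delta$ are used.

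The Histogram TCM was chosen to make the proof short, and with $O(\log n)$ cells it learns slowly. The bound in Lemma 6, however, depends on the estimate only through its inaccuracy. It may therefore be of use in the search for non-asymptotic optimality results proposed by Vovk (2004).

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\sigma_n,\theta_n$ | the two random numbers supplied by $\tau_n$ (§3.1) |
| $w_n$, $\tilde P$ | the extended example $(x_n,\sigma_n,y_n)$ and its distribution |
| $\Pi_K$ | dyadic partition with at most $K$ cells |
| $K_n$ | $\lfloor\log_2n\rfloor+1$ |
| $f_q,\hat y_q,\alpha_q$ | predictability, most likely label, and score under the estimate $q$ |
| $\eta(q)$ | inaccuracy of $q$ |
| $\ell(S)$ | loss of the set $S$ |
| $e(R),L(R)$ | probability of error and expected loss of the rule $R$ |
| $G_q^\delta$ | idealized rule (6) |
| $R_n,R_n^\dagger$ | rules used by $\Gamma$ and $\Gamma^\dagger$ at trial $n$ |
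| $D_n$ | discrepancy between frequencies and probabilities of boxes |
| $\mathbb I_E$ | indicator of $E$ |
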